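# Coordination by precedent in infinite state-spaces: how much similarity must agents share?

Claude

*Autonomous unpublished manuscript*

**Abstract** When no state is visited twice, agents that do not communicate can coordinate by responding to what was played at similar states. We study when this works if each agent has its own notion of similarity. We first prove a transfer theorem. Every finite-memory rule that reaches a convention in repeated play still does so, in all but a vanishing fraction of the rounds, when "most recent" is replaced by "most similar". It suffices that the agents' similarities agree up to a finite distortion. The theorem allows on-policy state processes, general-sum payoffs that are merely measurable, singular state distributions and arbitrary errors of vanishing frequency. It applies in particular to the approximate biased adaptive play (ABAP) of Melo and Ribeiro. We then prove a converse. For translation-invariant similarities with convex neighborhoods, transfer holds *if and only if* the agents' neighborhoods of equal volume overlap in a fraction bounded away from zero. Otherwise ABAP itself fails under some vanishing exploration schedule, for every sample size. We give two agents that each coordinate with a copy of themselves, but that miscoordinate with each other indefinitely, even without exploration.

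**Keywords** Multiagent MDPs · Infinite state-spaces · Conventions · Adaptive play · Nearest neighbors · Private representations

## 1 Introduction

A multiagent decision problem often has several optimal joint actions, and the agents must settle on the same one. In finite problems they can do so by precedent. Young [20] showed that best responses to samples of recent plays lead to a convention in weakly acyclic games. Wang and Sandholm [19] adapted this mechanism to multiagent Markov decision problems (MMDPs) as *biased adaptive play* (BAP). Hart and Mas-Colell [7] gave a rule with memory two that finds a pure Nash equilibrium whenever one exists.

These results require that the same game be met again and again. In an infinite state-space this does not happen, and an agent must decide which past situations count as precedents. Lewis [10] and Sugden [18] argued that conventions therefore rest on shared standards of similarity. The question also arises for independent learners, which represent the state through different features.

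Melo and Ribeiro [12] proposed *approximate biased adaptive play* (ABAP), which applies BAP to the plays at the $m$ nearest past states. They considered a common metric, a common payoff that is continuous almost everywhere, and a state process unaffected by the coordination mechanism. Their discussion raises four further issues: on-policy coordination, singular state distributions, general similarity criteria and agents with different payoffs.

Even the basic case needs a new argument. The proof in [12, Appendix B.3] identifies ABAP near a state with BAP. However, the $m$ nearest plays were themselves generated from different sets of neighbors, so they do not form a run of BAP. Different conventions can appear side by side and invade one another. That proof also takes the boundary of a bounded open set to be Lebesgue-null, which fails for the complement of a fat Cantor set.

Learning across similar games has been studied through fictitious play over cases [11], similarity-weighted beliefs [16] and finite analogy classes [13]. Altabaa et al. [2] treat continuous-state stochastic games by quantization. Consistency theorems for nearest-neighbor prediction, from Stone [17] to Dasgupta and So [6], concern labels supplied from outside, whereas here the labels are the agents' own earlier decisions. The closest mathematical work is on Poissonian coloring [1,3,15], in which each uniform random point copies the color of its nearest predecessor. That model has one metric and one parent per point, so agreement never has to be created. Geometry is also known to govern the coloring process on trees [4] and local coordination on networks [8].

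In this paper we separate two problems:

- *Transfer.* Do convergence results for repeated games survive when recency is replaced by private similarity? Theorem 1 shows that they do, for all convergent finite-memory rules at once, if the similarities are commensurate.
- *Shared similarity.* How much agreement is necessary? Theorem 2 gives an exact criterion for translation-invariant convex similarities. Theorem 3 shows failure even without exploration.

Section 2 introduces the model. Sections 3 and 4 treat the two problems, Sect. 5 gives an example, and Sect. 6 discusses the scope of the results. Standard tools are listed in Appendix A, and all proofs are in Appendix B.

## 2 Background

### 2.1 Multiagent MDPs

Let $(\mathcal X,d)$ be a complete separable metric space. We take $d$ bounded, replacing it by $\min(d,1)$ if necessary, and write $B(x,r)$ for open balls. There are $N$ agents with finite action sets $\mathcal A_k$, and $\mathcal A=\times_k\mathcal A_k$.

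In round $t=1,2,\dots$ the agents observe a state $X_t$ and choose a joint action $A_t$, which they then observe. Agent $k$ randomizes with a private coin $U_{t,k}$. The vector $U_t$ is uniform on $[0,1]^N$ and independent of $X_t$ and the past. Given everything up to the end of round $t$, the next state has law $\mathsf P_{A_t}(X_t,\cdot)$, for a Borel kernel $\mathsf P$.

In an MMDP the agents share a bounded Borel reward, with value $R_t$ in round $t$, and a discount factor $\gamma<1$. We write $V^*$ and $Q^*$ for the optimal value functions. A joint action is *optimal* at $x$ if it maximizes $Q^*(x,\cdot)$.

The *upper density* of a set $S$ of rounds is $\limsup_T|S\cap[1,T]|/T$. A property holds in *almost all rounds* if it fails on a set of upper density zero.

### 2.2 Learning rules for repeated games

A *rule with memory $m$* is a tuple $g$ of measurable maps $g_k:\mathcal A^m\times[0,1]\to\mathcal A_k$. In *repeated play*, $A_t=g(A_{t-1},\dots,A_{t-m};U_t)$. A joint action $a$ is a *convention* if $g(a,\dots,a;u)=a$ for all $u$.

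**Definition 1** (*Convergent rule*) A rule *converges to* $E\subset\mathcal A$ if, from every initial history, repeated play reaches $m$ consecutive plays of a convention in $E$ with probability 1 (w.p.1). A *convergent family* is a Borel map $x\mapsto(g^x,E^x)$, with countably many values, such that each $g^x$ has memory $m$ and converges to $E^x$.

In BAP with target $E\ne\emptyset$, agent $k$ samples $K$ of the $m$ listed plays uniformly without replacement, and then acts as follows.

1. If the other agents act identically in all sampled plays, and some sampled play lies in $E$, agent $k$ repeats its action from the first-listed such play.
2. Otherwise it chooses uniformly among the actions $a_k$ that maximize the number of sampled plays $b$ with $(a_k,b_{-k})\in E$.

The following is a version of the result in [19].

**Proposition 1** *If $m\ge3K$, then BAP with target $E$ converges to $E$.*

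*Proof* See Appendix B.1.

### 2.3 Precedent play

In round $t>m$, each agent ranks the earlier rounds by similarity to the present one. Its *precedents* are the top $m$ rounds, listed either by rank or from newest to oldest. In *precedent play*, agent $k$ applies $g^{X_t}_k$ to the joint actions of its own precedents.

A round is *deviant* if $t\le m$ or if some agent does not play the prescribed action. Deviations may be adversarial. ABAP is precedent play with the BAP rule.

## 3 The problem of transfer

### 3.1 The transfer theorem

Fix a Borel probability measure $\nu$ that is *pointwise doubling*:

$$\limsup_{r\to0}\frac{\nu(B(x,2r))}{\nu(B(x,r))}<\infty\qquad\text{for $\nu$-almost all }x.$$

Examples in $\mathbb R^p$ are measures with a density, measures with a density on a submanifold, atomic measures, the Cantor measure, and mixtures of these. We allow two kinds of state process.

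- **(S1) On-policy.** For every $\varepsilon>0$ there is $\delta>0$ such that $\nu(F)<\delta$ implies $\mathsf P_a(x,F)<\varepsilon$ for all $x$ and $a$.
- **(S2) Off-policy.** The kernel does not depend on the action. It is aperiodic and positive Harris recurrent with invariant law $\nu$, and $\mathsf P^j(x,\{x\})=0$ for all $x$ and $j\ge1$.

Condition (S1) holds, for example, if the transition densities with respect to $\nu$ are bounded. It involves no irreducibility assumption.

**Definition 2** (*Commensurate rankings*) The rankings are *commensurate* if there is a Borel function $H\ge1$, finite $\nu$-almost everywhere, with the following property. When $H(X_t)<\infty$, every agent ranks round $u$ above round $u'$ if

$$H(X_t)\,d(X_t,X_u)<d(X_t,X_{u'}),$$

and ranks earlier visits to $X_t$ itself from newest to oldest.

The agents thus need to agree only on lopsided comparisons. Their rankings are otherwise arbitrary and may change with time.

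For instance, let $\mathcal X\subset\mathbb R^p$ be compact, and let agent $k$ rank by the distance $\|\phi_k(x)-\phi_k(y)\|$, breaking ties by recency. Suppose each feature map $\phi_k$ is continuous and injective, and has an injective derivative at $\nu$-almost every $x$. At such an $x$, the ratio $\|\phi_k(x)-\phi_k(y)\|/\|x-y\|$ is bounded above and away from zero. The rankings are therefore commensurate.

**Theorem 1** *Let $\nu$ be pointwise doubling and assume (S1) or (S2). Let the agents follow precedent play for a convergent family, with commensurate rankings. Suppose that, w.p.1, almost all rounds are non-deviant. Then, w.p.1,*

$$\lim_{T\to\infty}\frac1T\,\big|\{t\le T: A_t\notin E^{X_t}\}\big|=0.$$

*Proof* See Appendix B.2.

The proof finds copies of repeated play inside the geometry. If successive states near $x$ approach $x$ fast enough, every agent ranks them by recency, and the rule runs to a convention. With probability bounded below, that convention fills a ball and resists all later invasion. This can happen at each of many scales, so at most states it happens at some scale.

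### 3.2 Teams and general-sum games

**Corollary 1** *Let $\nu$, the state process and the rankings be as in Theorem 1, and let $Q$ be a bounded Borel function on $\mathcal X\times\mathcal A$. Suppose agent $k$ follows ABAP with $m\ge3K$, using as target the joint actions within $\delta_t$ of the maximum of its own estimate $Q^k_t(X_t,\cdot)$. Assume that $\delta_t\to0$ and that, w.p.1, $\|Q^k_t-Q\|_\infty\le\delta_t/2$ for all $k$ and all large $t$. The agents may also explore in a set of rounds of upper density zero.*

*Then, w.p.1, $A_t$ maximizes $Q(X_t,\cdot)$ in almost all rounds. If $Q=Q^*$, then also*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[V^*(X_t)-\sum_{j\ge0}\gamma^jR_{t+j}\Big]\to0 .$$

When $Q^*$ is known one takes $\delta_t=0$. Under (S1), ABAP then attains the optimal return asymptotically while its own actions drive the system.

For general-sum games we use the rule of [7]. An agent repeats its action if the two listed plays coincide and its action in them is a best response. Otherwise it plays uniformly.

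**Corollary 2** *Let $\nu$, the state process and the rankings be as in Theorem 1. Let each agent have its own Borel payoff on $\mathcal X\times\mathcal A$, and suppose that the stage game at every state has a pure Nash equilibrium. Under precedent play with this rule, w.p.1, $A_t$ is a Nash equilibrium of the stage game at $X_t$ in almost all rounds.*

*Proof of the corollaries* See Appendix B.3.

No agent needs to know another's payoff or similarity. Theorem 1 applies in the same way to Young's adaptive play in weakly acyclic stage games, under the memory condition of [20].

## 4 The problem of shared similarity

Now let $\mathcal X$ be the torus $\mathbb R^p/\mathbb Z^p$, let $\nu$ be Lebesgue measure, and let the states be independent with law $\nu$.

**Definition 3** (*Convex similarity*) A *convex similarity* is a translation-invariant metric that induces the usual topology, has convex small balls and $\nu$-null spheres, and makes $\nu$ doubling.

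Agent $k$ ranks by a convex similarity $d_k$, breaking ties by recency. Let $B_k(v)$ be the largest open $d_k$-ball about $0$ of measure $v$. The *overlap* is

$$\omega(v)=\min_{k\ne l}\frac{\nu(B_k(v)\cap B_l(v))}{v}.$$

After $t$ rounds, a neighborhood of volume $1/t$ holds one past state on average. For two agents, $\omega(1/t)$ is the expected number of past states lying in both of their neighborhoods.

We say that the agents *explore with schedule* $(\varepsilon_t)$ if in round $t$ each of them independently plays a uniform action with probability $\varepsilon_t$. In the statements about ABAP below, the first $m$ joint actions are independent and uniform.

**Theorem 2** *Let $d_1,\dots,d_N$ be convex similarities, with $N\ge2$. Fix any $K\ge1$ and $m\ge3K$. The following are equivalent.*

1. *$\liminf_{v\to0}\omega(v)>0$.*
2. *For all finite action sets and every convergent family, the conclusion of Theorem 1 holds whenever, w.p.1, almost all rounds are non-deviant.*
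3. *In every state-independent team game, and for every exploration schedule with $\varepsilon_t\to0$, ABAP with parameters $(m,K)$ plays optimally in almost all rounds w.p.1.*

*Proof* See Appendix B.4.

The threshold is thus the same for ABAP as for all convergent rules together. Neither a longer memory nor a larger sample moves it.

When the overlap decays at even a modest rate, failure needs no exploration. In the *matching game*, two agents choose from $\{0,1\}$ and are rewarded when they agree.

**Theorem 3** *Let $N=2$, $K\le2$ and $m\ge3K$, and suppose that $\omega(v)=O(\log^{-5}(1/v))$. Then ABAP without exploration in the matching game satisfies*

$$\liminf_{t\to\infty}\mathbb P[A_t\text{ is not optimal}]>0 .$$

*Proof* See Appendix B.5.

## 5 An illustrative example

Let two agents use

$$d_k(x,y)=\max_i|x_i-y_i|^{\alpha_{k,i}},\qquad 0<\alpha_{k,i}\le1,$$

where $|\cdot|$ is distance on the circle. Such metrics describe learners that refine different coordinates at different rates.

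The ball $B_k(v)$ is a box with sides of order $v^{w_{k,i}}$, where $w_{k,i}=\alpha_{k,i}^{-1}/\sum_j\alpha_{k,j}^{-1}$. Hence

$$\omega(v)\asymp v^{\|w_1-w_2\|_1/2}.$$

By Theorem 2, transfer holds exactly when the vectors $\alpha_1$ and $\alpha_2$ are proportional.

Take $p=2$, $\alpha_1=(1,1)$ and $\alpha_2=(1/2,1)$, so that $\omega(v)\asymp v^{1/6}$. Let both agents run ABAP with $K=1$ and $m=4$ in the matching game. They see the same states and actions, know the game, and agree on which sequences of states converge. By Theorem 1, each would coordinate with a copy of itself. By Theorem 3, their probability of miscoordinating with each other stays bounded away from zero.

In contrast, stretching one agent's coordinates by any fixed factor is harmless. What matters is the relative rate at which the agents refine different directions.

## 6 Discussion

### 6.1 Mode of convergence

Theorem 1 concerns the frequency of miscoordination along the trajectory. It does not assert that the policy converges at almost every fixed state, which is the form of the claim in [12]. Our hypotheses are wider than those of [12] in payoffs, similarities and control, but they do not cover every Harris recurrent chain. We prove no rate, and we do not treat measures that fail to be pointwise doubling. As in [12], the whole history is stored.

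### 6.2 Learning the game

Corollary 1 takes convergent estimates as given. It shows that coordination then puts no further obstacle in the way of on-policy learning. Corollary 2 concerns a fixed family of stage games, and does not address continuation values that change with the selected equilibria.

### 6.3 Scope of the converse

The sufficient condition holds in general metric spaces, while the exact criterion is proved for convex similarities. The negative results show that the guarantees of repeated play can be lost. They do not exclude protocols designed for misaligned agents, such as those with a designated leader.

## Appendix

## A Standard tools

We write $\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|$. Two laws can be coupled so as to differ with this probability (*maximal coupling*).

For a bounded adapted sequence $\xi_t$, the averages of $\xi_t-\mathbb E[\xi_t\mid\text{past}]$ tend to zero w.p.1 (*martingale law of large numbers*).

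For an aperiodic positive Harris chain, $\|\mathsf P^\ell(x,\cdot)-\nu\|$ decreases to zero for every $x$. Every skeleton of the chain obeys the strong law of large numbers [14, Chaps. 13 and 17].

Let $\Pi$ be a Poisson process with intensity $\mu$. By the *Mecke formula*, the expected number of $n$-tuples of distinct points with a given property is the $\mu^n$-integral of the probability of that property after the tuple is added to $\Pi$. The *Poincaré inequality* states that, for square-integrable $F$,

$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big[(F(\Pi+\delta_z)-F(\Pi))^2\big]\,\mu(dz).$$

Both are in [9, Chaps. 4 and 18].

## B Proofs

### B.1 Proof of Proposition 1

We follow the sampling argument of [20]. Every element of $E$ is a convention. As there are finitely many histories, it suffices to reach a convention in $E$ with positive probability from each of them.

Let $S_0$ be the last $K$ plays. With positive probability, all agents sample $S_0$ and make the same choices for $K$ rounds. This gives a block $S_1$ of $K$ copies of some joint action $a$. If $a\notin E$, there are two cases.

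- No agent can reach $E$ from $a$ by a unilateral change. Then every action may be chosen on sampling $S_1$, so $K$ copies of an element of $E$ can follow.
- Some agent can reach $b\in E$. It samples $S_1$ and plays its part of $b$ for $K$ rounds, while the others sample $S_0$ and repeat their choices. This is possible because $m\ge3K$.

In all cases the last $K$ plays can be made equal to one element of $E$. If the agents then keep sampling the last $K$ plays, this element fills the memory. □

### B.2 Proof of Theorem 1

We first compare the states with independent samples. We then show that conventions form and survive in such samples, and finally bound the effect of the exceptional rounds.

**Lemma 1** *For every $\eta>0$ there are a finite partition of $\mathcal X$ into cells with $\nu$-null boundaries and, on an extended probability space, variables $\tilde X_t\in\mathcal X\cup\{\partial\}$ such that:*

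1. *w.p.1, $\{t:\tilde X_t\ne X_t\}$ has upper density at most $\eta$;*
2. *for each cell $C$ with $\nu(C)>0$, the successive pairs $(\tilde X_t,U_t)$ with $\tilde X_t\in C$ form an initial segment of an i.i.d. sequence with law $\nu(\cdot\mid C)\otimes\mathrm{Unif}$, and null cells are not visited.*

*Proof* Choose refining finite partitions $\mathcal P_n$, with null boundaries, that generate the Borel sets. They can be built from countably many balls with null spheres.

*Case (S1).* Put

$$\mathsf P^{(n)}_a(x,\cdot)=\sum_{C\in\mathcal P_n,\ \nu(C)>0}\mathsf P_a(x,C)\,\nu(\cdot\mid C),\qquad e_n(x)=\max_a\|\mathsf P_a(x,\cdot)-\mathsf P^{(n)}_a(x,\cdot)\|.$$

Martingale convergence of the densities gives $e_n(x)\to0$ for every $x$. By (S1) we can fix $n$ with $\int e_n(y)\,\mathsf P_a(x,dy)\le\eta$ for all $x$ and $a$.

Set $\tilde X_1=\partial$. Given the past, couple $X_{t+1}$ maximally with a variable $\tilde X_{t+1}$ of law $\mathsf P^{(n)}_{A_t}(X_t,\cdot)$. They differ with conditional probability at most $e_n(X_t)$, so two applications of the martingale law of large numbers give claim 1. Given the past and the cell $C$ containing $\tilde X_t$, the pair $(\tilde X_t,U_t)$ has law $\nu(\cdot\mid C)\otimes\mathrm{Unif}$. Applying this at the successive visits to $C$ gives claim 2.

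*Case (S2).* The coins are now independent of the chain, and we use a block coupling in the manner of [5]. Choose $\ell$ with $\int\|\mathsf P^\ell(x,\cdot)-\nu\|\,\nu(dx)\le\eta$, and choose $n\ge\ell/\eta$. Cut time into blocks of length $\ell+n$. Discard the first $\ell$ rounds of each block, by setting $\tilde X_t=\partial$.

Couple each remaining segment maximally with a stationary segment independent of the earlier blocks. By the strong law for the skeleton chain and the martingale law, the coupling fails on a set of blocks of upper density at most $\eta$.

The states of a stationary segment are distinct w.p.1. So we can choose a partition for which two of them share a cell with probability at most $\eta$. Discard the segments in which this happens. Let $\nu'$ be the mean empirical measure of a segment on the event that it is kept. Then $\nu'\le\nu$ and $\nu'(\mathcal X)\ge1-\eta$.

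The kept states in a cell $C$ come from different segments, so they are i.i.d. with law $\nu'(\cdot\mid C)$. Couple each of them with a variable of law $\nu(\cdot\mid C)$, changing it with probability at most $1-\nu'(C)/\nu(C)$. These changes have upper density at most $\sum_C(\nu(C)-\nu'(C))\le\eta$. The total is at most $4\eta$, and we rename $\eta$. □

By Lemma 1, the visits to a Borel set $F$ have upper density at most $\eta+\max_C\nu(F\mid C)$. Consequently,

$$F_n\downarrow F,\quad \nu(F)=0\quad\Longrightarrow\quad\text{the upper density of }\{t:X_t\in F_n\}\text{ tends to $0$ w.p.1.}\tag{1}$$

**Synchronizing coins.** Let $g$ converge to $E$. Call a sequence of $L$ coins *synchronizing* if, whatever the first $m$ plays are, repeated play with the remaining $L-m$ coins ends in $m$ copies of a convention in $E$. There are finitely many initial histories, and conventions are absorbing. So for some $L>m$, a random sequence is synchronizing with probability at least $1/2$.

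**Atoms.** Let $\nu(\{x\})>0$. After $m$ visits to $x$, every agent's precedents at $x$ are the last $m$ visits. The coins at successive visits are i.i.d.

Split the last $jL$ visits, including the current one, into $j$ blocks of length $L$. The current play lies in $E^x$ if none of these visits is deviant and some block is synchronizing. By the strong law, the failures at $x$ have upper density at most $2^{-j}$. Since $j$ is arbitrary, they have upper density zero.

**Reduction to uniform constants.** Up to a null set, the non-atoms are covered by countably many Borel sets $G$ with the following properties, for some constants $D\ge2$ and $H\ge1$:

- the pair $(g^y,E^y)$ equals a fixed pair $(g,E)$ on $G$;
- $H(y)\le H$ on $G$;
- $0<\nu(B(y,2r))\le D\nu(B(y,r))$ for all $y\in G$ and $r>0$.

By (1), it suffices to fix one such $G$ and show that $\{t:X_t\in G,\ A_t\notin E\}$ has upper density zero. Commensurability gives, for a round with state $y\in G$:

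$$\text{if $m$ earlier rounds have states in }B(y,\rho),\text{ then all precedents have states in }B(y,H\rho).\tag{2}$$

For $y\in G$ and $0<v<1$, let $r_y(v)=\sup\{r:\nu(B(y,r))\le v\}$ and $\beta_y(v)=B(y,r_y(v))$. These radii are positive and finite. Doubling gives $2r_y(v)\le r_y(Dv)$ when $Dv<1$. With $\theta=1/\log_2D\le1$, we obtain

$$v/D<\nu(\beta_y(v))\le v,\qquad r_y(v')\le2(v'/v)^\theta r_y(v)\quad(v'\le v).\tag{3}$$

Consider a Poisson process of *arrivals* (state, time, coin) with intensity $\nu\otimes\mathrm{Leb}\otimes\mathrm{Unif}$. Say that the arrivals in a set $W$ *describe* the play up to round $t$ if:

- the rounds $u\le t$ with $X_u\in W$ are, in order and with their coins, the first arrivals in $W$;
- all these rounds are non-deviant and have states in $G$.

Nothing is assumed about the play outside $W$.

The next lemma is the core of the proof. Its second half adapts the idea of a protective annulus from Poissonian coloring, found in [15] and [3, Lemma 2.1].

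**Lemma 2** *There are $\Lambda_0\ge1$ and $c>0$, depending only on $D,H,m,L$, for which the following holds. Let $x\in G$, $0<v<1$, $s=\Lambda_0/v$ and $\sigma>s$. Let $O=\beta_x(v)$, and let $O'$ be a ball about $x$ with $\nu(O')\le1/s$.*

*Then $O'\subset O$, and there is an event of probability at least $c$, determined by the arrivals in $O\setminus O'$ up to time $\sigma$, with the following property. Suppose that it occurs, that nothing arrives in $O'$ by time $s$, and that the arrivals in $O$ describe the play up to a round $t$ with $X_t=x$ and arrival time in $(s,\sigma]$. Then $A_t\in E$.*

*Proof* Let $\kappa=2D(8H)^{1/\theta}$, and let $\lambda\ge1$ be a large constant chosen below. Put

$$\Lambda_0=\lambda\kappa^{L+1},\qquad w=v\kappa^{-L-1}=\lambda/s,\qquad r=r_x(w),\qquad r_0=r/(12H).$$

Define the core $I=B(x,r)$ and the shells

$$S_i=\beta_x(v\kappa^{-i})\setminus\beta_x\big(v\kappa^{-i}/(2D)\big),\qquad 1\le i\le L .$$

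By (3), $s\nu(S_i)\ge1$. By doubling, $s\nu(B(x,r_0/2))\ge c_1\lambda$ for some $c_1=c_1(D,H)>0$. Hence $O'\subset B(x,r_0/2)$ for large $\lambda$.

*Creating a convention.* Consider the following condition.

**(a)** Up to time $s$, the only arrivals in $O\setminus I$ are $y_1,\dots,y_L$, where $y_i\in S_i$ arrives during $((i-1)s/(2L),\,is/(2L)]$. Their coins are synchronizing. Nothing arrives in $I\setminus O'$ up to time $s/2$.

Since $s\nu(O)\le\Lambda_0$, condition (a) has probability at least $\frac12e^{-\Lambda_0}(2L)^{-L}$.

Assign level $0$ to $\mathcal X\setminus O$, level $i$ to $S_i$, and level $L+1$ to $I$. Suppose $y$ and $z$ both have higher level than $z'$. By (3), both are at distance less than $d(x,z')/(4H)$ from $x$. Therefore

$$H\,d(y,z)<d(x,z')/2<d(y,z'),$$

and at $y\in G$ every agent ranks $z$ above $z'$.

Under (a), the precedents of $y_i$, for $i>m$, are thus $y_{i-1},\dots,y_{i-m}$, in this order and for every agent. So the same convention $a\in E$ is played at $y_{L-m+1},\dots,y_L$.

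An arrival in $I$ during $(s/2,s]$ has all its precedents among these $m$ rounds and the earlier arrivals in $I$. By induction, $a$ is played at every arrival in $I$ up to time $s$.

*Protecting the convention.* For $i\ge0$ put

$$s_i=2^is,\qquad\lambda_i=2^i\lambda,\qquad M_i=\lambda_i^{\theta/4},\qquad n_i=\lceil M_i^2\rceil .$$

*Period $i$* is the time interval $(s_i,2s_i]\cap(0,\sigma]$. Let $Z=\{y\in G:r_0\le d(x,y)<r/2\}$, and for $y\in Z$ let $\rho_i(y)=r_y(M_i/s_i)$.

For $y\in Z$ we have $B(y,2r)\supset I$, so $r_y(w/D)\le2r$. For large $\lambda$, (3) then gives

$$\rho_i(y)\le8(M_i/\lambda_i)^\theta r\le8\lambda_i^{-3\theta/4}r .$$

Increasing $\lambda$, we obtain

$$\rho_i(y)\le r_0/2,\qquad\sum_{i\ge0}n_iH\sup_{y\in Z}\rho_i(y)\le r/4 .\tag{4}$$

Now consider three more conditions.

**(b)** At least $m$ points arrive in $B(x,r_0)\setminus O'$ during $(s/2,s]$.

**(c)** For every $i$ and every arrival $y\in Z$ in period $i$, at least $m$ points arrive in $B(y,\rho_i(y))$ during $(s_i/2,s_i]$.

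**(d)** No period $i$ contains arrivals $z_0,\dots,z_{n_i}\in Z$, in decreasing order of time, with $d(z_j,z_{j+1})<H\rho_i(z_j)$ for all $j<n_i$.

By (4), these conditions concern only arrivals in $I\setminus O'$ after time $s/2$. They are therefore jointly independent of (a).

Write $\pi(u)$ for the probability that a Poisson variable of mean $u$ is less than $m$. By doubling, $\nu(B(y,H\rho_i(y)))\le c_2M_i/s_i$ for some $c_2=c_2(D,H)$. By the Mecke formula, the probability that one of (b)–(d) fails is at most

$$\pi\Big(\frac{c_1\lambda-1}2\Big)+\sum_{i\ge0}\lambda_i\,\pi\Big(\frac{M_i}{2D}\Big)+\sum_{i\ge0}\lambda_i\frac{(c_2M_i)^{n_i}}{(n_i+1)!}.$$

This tends to zero as $\lambda\to\infty$. Fix $\lambda$ so that it is at most $1/2$. The event in the lemma is that (a)–(d) all hold, and we take $c=\frac14e^{-\Lambda_0}(2L)^{-L}$.

Follow any chain of precedents backwards from round $t$, allowing a different agent at each step. Stop when the chain reaches an arrival of time at most $s$. We claim that the chain stays in $B(x,r/2)$.

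Suppose it has done so up to some step, and consider its last visit to $B(x,r_0)$. By (b) and (2), the next point of the chain is at distance less than $(2H+1)r_0\le r/4$ from $x$. All subsequent steps so far start in $Z$. By (c) and (2), a step from $z\in Z$ in period $i$ has length less than $H\rho_i(z)$. By (d), at most $n_i$ of these steps start in period $i$. By (4), their total length, including that of the next step, is at most $r/4$. This proves the claim.

Every such chain therefore stops at an arrival in $I$ at which $a$ was played. Since $a$ is a convention, induction on time shows that $a$ is played at every round on these chains, including round $t$. □

**Many scales.** Fix $0<\varepsilon<1$. Choose $J$ with $(1-c)^J\le\varepsilon$ and $b\ge1$ with $2^{1-b}\le\varepsilon$. Put

$$\Lambda=\Lambda_0(\Lambda_0/\varepsilon)^{J-1},\qquad M=\lceil2D\Lambda/\varepsilon\rceil,\qquad\eta=\varepsilon/(bM).$$

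For $\tau>\Lambda$ define $v_1=\Lambda/\tau$ and $v_{j+1}=\varepsilon v_j/\Lambda_0$, so that $\Lambda_0/v_J=\tau$. For $x\in G$ and $j\le J$, apply Lemma 2 with $v=v_j$, $O'=\beta_x(v_{j+1})$ and $\sigma=2\tau$. Call $x$ *sheltered* if, for some $j$, the event of the lemma occurs and $\beta_x(v_{j+1})$ is empty up to time $\Lambda_0/v_j$.

The $J$ events concern disjoint annuli, so one of them occurs with probability at least $1-\varepsilon$. The event that $j$ is the first such index is independent of the arrivals in $\beta_x(v_{j+1})$. That ball is empty up to time $\Lambda_0/v_j$ with probability at least $1-\varepsilon$. Hence

$$\mathbb P[x\text{ is sheltered}]\ge1-2\varepsilon.\tag{5}$$

Put $R(x)=r_x(\Lambda/\tau)$, and call $W(x)=B(x,R(x))$ the *window* of $x$. Being sheltered depends only on the arrivals in $W(x)$ up to time $2\tau$. It is unaffected by an arrival at $x$ after time $\tau$.

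**Most arrivals are safe.** Apply Lemma 1 with the above $\eta$. Choose an open set $G^+\supset G$ with $\nu(G^+\setminus G\mid C)\le\eta$ for every cell $C$ of positive measure. Attach the times of an independent Poisson process of rate $\nu(C)$ to the i.i.d. sequence of cell $C$. This gives the arrival process restricted to $C$.

Let $\tau$ run over the powers of two exceeding $\Lambda$. Call an arrival $x\in G\cap C$ with time in $(\tau,2\tau]$ *safe* if:

- $W(x)\subset C\cap G^+$;
- $x$ is sheltered;
- $B(x,2R(x))$ contains at most $M$ arrivals of cell $C$ up to time $2\tau$.

All other arrivals in $G\cap C$ are *unsafe*. Let $F_\tau$ be the number of unsafe arrivals in $(\tau,2\tau]$.

Almost every $x\in G\cap C$ is interior to $C\cap G^+$, and $R(x)\to0$ as $\tau\to\infty$. The third requirement fails with probability at most $\varepsilon$, by Markov's inequality. So (5) and the Mecke formula give

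$$\mathbb EF_\tau\le(3\varepsilon+o(1))\,\tau\nu(C).$$

Adding an arrival at $z$ can change the status only of arrivals in the set $\{x\in G:d(x,z)<2R(x)\}$. If this set is nonempty, choose $x_0$ in it with $R(x_0)$ at least half the supremum of $R$ over the set. The set then lies in $B(x_0,8R(x_0))$, so its measure is at most $D^3\Lambda/\tau$.

Thus $F_\tau$ changes by at most one plus a Poisson variable of mean at most $D^3\Lambda$. The Poincaré inequality gives $\operatorname{Var}F_\tau=O(\tau)$. By Chebyshev's inequality and the Borel–Cantelli lemma, w.p.1, $F_\tau\le4\varepsilon\tau\nu(C)$ for all large $\tau$.

Summing over $\tau$, at most $8\varepsilon n+o(n)$ of the first $n$ arrivals in $C$ are unsafe. Summing over cells, at most $8\varepsilon T+o(T)$ of the first $T$ rounds give unsafe arrivals.

**Exceptional rounds have bounded influence.** Call round $u$ *bad* if it is deviant, if $\tilde X_u\ne X_u$, or if $\tilde X_u\in G^+\setminus G$. The bad rounds have upper density at most $2\eta$. Given $T$, mark the states $X_u$ and $\tilde X_u$ of all bad rounds $u\le T$. There are at most $4\eta T+o(T)$ marks.

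Suppose round $t\le T$ gives a safe arrival whose window contains no mark. Then the arrivals in the window describe the play up to round $t$, and Lemma 2 gives $A_t\in E$.

It remains to count the safe arrivals with marked windows. The following observation plays the role of Stone's lemma [17]. A point $z$ lies in the windows of at most $M$ safe arrivals from one interval $(\tau,2\tau]$. Indeed, these arrivals all belong to the cell of $z$. If $x$ has the largest radius among them, they all lie in $B(x,2R(x))$.

In each cell, consider the last $b$ intervals $(\tau,2\tau]$ reached by round $T$. The arrivals before these intervals number at most $2^{1-b}T+o(T)\le\varepsilon T+o(T)$ in total. Within these intervals, at most $bM(4\eta T+o(T))=4\varepsilon T+o(T)$ safe arrivals have marked windows.

We add the rounds with $\tilde X_t\ne X_t$, the unsafe arrivals and these two counts. The set $\{t:X_t\in G,\ A_t\notin E\}$ has upper density at most

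$$\eta+8\varepsilon+\varepsilon+4\varepsilon\le14\varepsilon$$

w.p.1. Letting $\varepsilon\to0$ along a sequence completes the proof. □

### B.3 Proof of Corollaries 1 and 2

Let $E^x=\arg\max_aQ(x,a)$, and let $g^x$ be BAP with target $E^x$. By Proposition 1 this is a convergent family, with finitely many values.

Let $\Delta(x)>0$ be the smallest loss of an action outside $E^x$, with $\Delta(x)=\infty$ if there is none. For large $t$, every agent's estimated target equals $E^{X_t}$ whenever $\Delta(X_t)>2\delta_t$. The sets $\{\Delta\le1/n\}$ decrease to the empty set. By (1), the deviant rounds have upper density zero, and Theorem 1 applies.

When $Q=Q^*$, the Bellman equation gives

$$\mathbb E\Big[V^*(X_t)-\sum_{j\ge0}\gamma^jR_{t+j}\Big]=\sum_{j\ge0}\gamma^j\,\mathbb E\big[V^*(X_{t+j})-Q^*(X_{t+j},A_{t+j})\big].$$

The average over $t\le T$ tends to zero by bounded convergence. This proves Corollary 1.

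The rule in Corollary 2 converges to the set of pure Nash equilibria whenever that set is nonempty [7, Theorem 3]. The rule and the set depend on $x$ only through the best-response tables, of which there are finitely many. Theorem 1 again applies. □

### B.4 Proof of Theorem 2

We identify small balls with symmetric convex subsets of $\mathbb R^p$. Let $D$ be a common doubling constant.

**Statement 1 implies statement 2.** Suppose $\omega(v)\ge c>0$ for small $v$, and let $S=B_k(v)\cap B_l(v)$. If $y\in B_k(v)\setminus2^nS$, then the translates $S+j2^{1-n}y$, for $0\le j\le2^{n-1}$, are disjoint subsets of $2B_k(v)$. Comparing volumes gives $2^{n-1}c\le2^p$.

Fix $n$ violating this inequality, and put $c'=D^n$. By the triangle inequality and doubling,

$$B_k(v)\subset2^nB_l(v)\subset B_l(c'v)$$

for all $k,l$ and all small $v$.

Let $y\ne0$ be near $0$, let $r=d_1(0,y)$, and let $v$ be the measure of the $d_1$-ball of radius $2r$. Then $y\in B_1(v)\subset B_k(c'v)$. If $d_k(0,z)\le d_k(0,y)$, then $z\in B_k(c'v)\subset B_1(c'^2v)$.

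Fix an integer $j$ with $j^p>c'^2$. The $d_1$-ball of radius $2jr$ contains the $j$-fold dilate of the ball of radius $2r$, so its measure exceeds $c'^2v$. Hence $d_1(0,z)\le2j\,d_1(0,y)$. For $y$ away from $0$, an inequality of the same form holds because $d_1$ is bounded.

By translation invariance, the rankings are commensurate for $d=d_1$, with constant $H$. Theorem 1 gives statement 2.

**Statement 2 implies statement 3.** This follows from Proposition 1, since the rounds with exploration have upper density zero w.p.1.

**Statement 3 implies statement 1.** Suppose statement 1 fails. Then it fails for some pair of agents. We give all other agents a single action, and so may assume $N=2$.

For small $v$ and all $x,z$,

$$\nu\big((x+B_1(v))\cap(z+B_2(v))\big)\le2^pv\,\omega(v).\tag{6}$$

Indeed, the difference of two points of this intersection lies in $2(B_1(v)\cap B_2(v))$.

An *alternating path* from round $t$ is a sequence of rounds $t=u_0>u_1>\cdots$ whose steps are labeled alternately by the two agents. Each $u_{i+1}$ must be a precedent of $u_i$ for the agent labeling that step.

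**Lemma 3** *Suppose $\liminf_{v\to0}\omega(v)=0$. For every $n$ there are arbitrarily large $T$ with the following property. For each $t\in(T,2T]$, with probability at least $1/2$, distinct alternating paths from $t$ of length at most $n$ end in distinct rounds, all greater than $m$.*

*Proof* Call a decreasing, alternately labeled sequence of rounds starting at $t$ *$\Lambda$-short* if its rounds are at least $T/\Lambda$ and each step labeled $k$ has state displacement in $B_k(\Lambda/T)$.

We first find constants $\Lambda_i$ such that, for large $T$, all alternating paths of length at most $i$ are $\Lambda_i$-short with probability at least $1-i/(4n)$. For $i=0$ take the constant $1$.

Suppose $\Lambda_i$ has been found. The expected number of $\Lambda_i$-short sequences of length $i$, together with the label $k$ of the next step, is at most $2(2\Lambda_i)^i$. Given the states of such a sequence, ending in round $u\ge T/\Lambda_i$, the states before $u$ are independent and uniform.

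The probability that fewer than $m$ of them lie in $X_u+B_k(\ell/T)$ is arbitrarily small for large $\ell$ and all sufficiently large $T$. The probability that this ball contains one of them from before round $T/\Lambda_{i+1}$ is at most $\ell/\Lambda_{i+1}$. Choosing first $\ell$ and then $\Lambda_{i+1}\ge\max(\ell,\Lambda_i)$ large completes the induction.

Put $\Lambda=\Lambda_n$. Take a small $v$ with $\omega(v)$ small, and let $T=\lceil\Lambda/v\rceil$. Then $\Lambda/T\le v$ and $2Tv\le4\Lambda$.

Suppose all paths of length at most $n$ are $\Lambda$-short and two distinct ones have the same end. Choose such a pair whose end is latest. The two paths coincide up to some round, and then are disjoint until their end. Their union is a connected graph with exactly one cycle and $j\le2n$ rounds other than $t$.

Some round on this cycle, other than $t$, has exactly two edges, with different labels. If a branch of the cycle has two or more steps, take a round interior to that branch. Otherwise take the common end.

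Fix the shape of this graph and its rounds. Integrating first over the state of the chosen round gives a factor at most $2^pv\omega(v)$, by (6). The remaining graph is a tree, and contributes at most $v^{j-1}$. There are at most $(2T)^j$ choices of rounds. Each shape therefore occurs with probability at most $2^p(4\Lambda)^{2n}\omega(v)$. The number of shapes depends only on $n$, so the total is at most $1/4$ when $\omega(v)$ is small enough. □

Put $q=2K+1$. We claim that there is a team game with the following property. For every $\varepsilon>0$ there is $n$ such that, if all exploration probabilities up to round $2T$ are at least $\varepsilon$, then for $T$ as in Lemma 3,

$$\mathbb P[A_t\text{ is not optimal}]\ge\frac1{8q^2}\qquad\text{for all }t\in(T,2T].\tag{7}$$

We condition on the states, assuming the event of Lemma 3. A *decision* is a pair $(u,k)$ of a round and an agent.

*Case $K\le2$.* Use the matching game. If the other agent's sampled actions agree, BAP copies that action. If they disagree, it plays uniformly. This has the same law as copying the other agent's action from one uniformly chosen precedent.

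Tracing these copies backwards from $(t,k)$ gives an alternating path, which we call its *lineage*. The first $n$ steps of the two lineages from round $t$ visit distinct rounds. Choose $n$ with $(1-\varepsilon)^n\le1/2$. With probability at least $1/4$, both lineages meet an exploring decision within $n$ steps. The two actions in round $t$ are then independent fair bits. Including the probability of the event of Lemma 3, miscoordination has probability at least $1/16$, which gives (7).

*Case $K\ge3$.* Give each agent $q$ actions, and reward the agents when their actions differ. Condition also on the rounds that each decision samples.

Call a decision *free* if it explores, or if the other agent's sampled actions are not all equal. In the second case, every action that the other agent did not use in the sample is a maximizer. So a free decision is uniform on a set of at least $K+1$ actions.

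A decision $(u,k)$ samples $K$ decisions of the other agent. Call the earliest of them its *reference*, and the two latest its *children*. Starting from $(t,1)$ and $(t,2)$, we obtain two disjoint binary trees of depth $n$.

When a child is decided, the action at its parent's reference is already determined. A free child avoids that action with probability at least $3/4$. We can therefore realize the choices using independent uniform variables $\xi$, one for each decision, so that a free child with $\xi>1/4$ avoids that action. Its parent is then free.

A root is thus free if some leaf explores and every non-root decision on the path to that leaf has $\xi>1/4$. These events are independent for the two trees. Each has probability at least $f_n$, where

$$f_0=\varepsilon,\qquad f_{j+1}=1-(1-\tfrac34f_j)^2 .$$

This recursion converges to $8/9$, so we can choose $n$ with $f_n\ge1/2$.

With probability at least $1/4$, both roots are free. They then choose independently from sets of at least $K+1$ of the $2K+1$ actions. These sets intersect, so the actions coincide with probability at least $q^{-2}$. This proves (7).

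Finally, apply (7) with $\varepsilon=1/j$ to obtain times $T_j>2T_{j-1}$, where $T_0=0$. Set $\varepsilon_t=1/j$ for $2T_{j-1}<t\le2T_j$. Then $\varepsilon_t\to0$, but the expected fraction of non-optimal rounds up to $2T_j$ is at least $1/(16q^2)$. By bounded convergence, statement 3 fails. □

### B.5 Proof of Theorem 3

We use the lineages of Appendix B.4, continued until they reach a round at most $m$. Tracing ancestry in this way is also the method of [1,4]. If the lineages of $(t,1)$ and $(t,2)$ end in different rounds, the two actions are independent fair bits. It suffices to bound the probability of this event away from zero.

Ties in distance have probability zero. Given the states, the probability that a lineage begins with $u_0,\dots,u_i$ is invariant under permutations of the states before round $u_i$. Hence, if $u_i>m$, its next round is uniform on $\{1,\dots,u_i-1\}$. As for record times, it follows that a lineage visits the rounds $m<u<t$ independently, with probabilities $1/u$.

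**Late meetings are unlikely.** Let $p(s,t)$ be the probability that the two lineages share a round in $[s,t)$. We show that

$$\lim_{s\to\infty}\limsup_{t\to\infty}p(s,t)=0.\tag{8}$$

Put $v_u=3\log u/u$. We may exclude the following three events.

- Some round $u\ge s$ has a precedent for some agent $k$ outside $X_u+B_k(v_u)$. By the binomial tail, this has probability $O(\sum_{u\ge s}u^{-2})$.
- A lineage steps from a round $w$ to a round $y$ with $s\le y<\sqrt w$. This has probability $O(t^{-1/2}+\sum_{w>s^2}w^{-3/2})$.
- Some earlier state lies in $X_t+(B_1(v_t)\cap B_2(v_t))$. This has probability at most $tv_t\omega(v_t)$, which tends to zero.

Outside these events, suppose that the latest shared round below $t$ is $z\ge s$. The lineages cannot both reach $z$ in one step. So one of them, say the first, reaches it by steps $w\to y\to z$, where $s\le z<y<w\le y^2$. The second lineage avoids $y$. If $k$ labels the step from $w$, then

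$$X_y\in(X_w+B_k(v_y))\cap(X_z+B_{3-k}(v_y)).\tag{9}$$

Fix $y$. Delete round $y$ from the state sequence, and generate two new lineages from round $t$ using the remaining states. These lineages and the remaining states are jointly independent of $X_y$.

Consider a path from $(t,1)$ to $w$ and a path from $(t,2)$ to $z$ that avoid $y$ and share only $t$. Let $h$ be their total number of steps. Given the states, the probability that the lineages begin with these paths is $m^{-h}$ if every step leads to a precedent, and zero otherwise. Deleting $y$ leaves every other precedent a precedent. So this probability is at least as large for the new lineages as for the original ones.

Let $N_1$ count the visits of the first new lineage to $(y,y^2]$, and let $N_2$ count the visits of the second to $[s,y)$. Each is a sum of independent indicators with mean $O(\log y)$. By the Cauchy–Schwarz inequality, $\mathbb E[N_1N_2]=O(\log^2y)$.

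Sum over the pairs of paths, and integrate over $X_y$ using (6) and (9). The contribution of this $y$ is at most

$$2^pv_y\,\omega(v_y)\,\mathbb E[N_1N_2]=O\Big(\frac1{y\log^2y}\Big).$$

The same bound holds with the lineages interchanged. Summing over $y\ge s$ proves (8).

**Early meetings can be avoided.** The first round below $s^2$ visited by a lineage is uniform on $\{1,\dots,s^2-1\}$. It is therefore less than $s$ with probability at most $1/s$. By (8), we can fix $s>m$ such that the following holds with probability at least $1/2$ for all large $t$: the lineages, stopped on first entering the rounds below $s^2$, share no round except $t$.

Condition on the states and on the stopped lineages. The choices in the rounds below $s^2$ are still independent and uniform. Continue the lineages, always advancing the one at the later round. Each step avoids the current round of the other lineage with probability at least $1-1/m\ge1/2$, and there are at most $s^2$ steps.

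The lineages thus end in different rounds with probability at least $2^{-s^2-1}$. Miscoordination has probability at least $2^{-s^2-2}$ for all large $t$. □
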